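# An elementary proof of the capacity formula for a class of support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof, without replicas, of the capacity formula of Buhot and Gordon for Support Vector Machines whose features are the input and its products with an odd function $\phi$ of $k$ orthogonal projections. The inputs are Gaussian and their classes are random. For fixed $k$ the capacity is $2\min\{1+k,\,p^{-k}\}$, where $p$ is the probability that $\phi$ vanishes. This equals their value $2(1+k)$ whenever $p\le 1/2$, and shows that some condition on $p$ is necessary. We also find the capacity when $\phi$ is fixed and $k$ grows, up to the input dimension.

## 1. Introduction

In this paper we determine by elementary linear algebra how many randomly classified Gaussian patterns can be learned by the Support Vector Machines (SVMs) of Buhot and Gordon [1, 2]. These machines map an $N$-dimensional input to $(1+k)N$ features built from an odd function $\phi$. The principal result of [1] is that the capacity is $\alpha_c=2(1+k)$ patterns per input dimension, whatever $\phi$. It was derived by the replica method, assuming replica symmetry and neglecting certain overlaps. We know of no earlier rigorous proof for the whole class.

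Our proof rests on one comparison: random classes can be learned with high probability exactly when a random half of the feature vectors is linearly independent with high probability. For fixed $k$, this independence follows from a dimension count and a binomial estimate. We obtain $\alpha_c=2(1+k)$ for every odd measurable $\phi$ that vanishes with probability at most $1/2$.

More generally, we find the capacity to leading order for every fixed odd measurable $\phi$ and all $k\le N$. The formula of [1] holds with two exceptions, for which we give the correct value: $\phi$ vanishes too often, or $\phi$ is linear and $k$ is of order $N$. The further predictions of [1], on the margin, the support vectors and the generalization error, are not treated here.

Section 2 defines the machines and explains why the classical count does not suffice. Section 3 contains the proof and the result, and section 4 our conclusions.

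## 2. The feature-space

The training set consists of $P$ independent standard Gaussian vectors $\mathbf x^\mu\in\mathbb R^N$. Their classes $y^\mu=\pm1$ are given by fair coins, independent of each other and of the inputs. Fix orthonormal vectors $\mathbf B_1,\dots,\mathbf B_k$, where $0\le k\le N$ may depend on $N$, and an odd measurable function $\phi$ that does not depend on $N$. With $\lambda_i=\mathbf x\cdot\mathbf B_i$, the *image* of $\mathbf x$ is

$$\Phi(\mathbf x)=\{\mathbf x,\phi(\lambda_1)\mathbf x,\dots,\phi(\lambda_k)\mathbf x\}=\mathbf u\otimes\mathbf x,\qquad \mathbf u=(1,\phi(\lambda_1),\dots,\phi(\lambda_k)).\tag{1}$$

After a rotation we may take $\lambda_i=x_i$. We assume that $\phi$ is not zero almost everywhere, since otherwise the machine is the one with $k=0$.

The training set is *learnable* if some weight vector $\mathbf w$ classifies it correctly, that is, if

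$$y^\mu\,\mathbf w\cdot\Phi(\mathbf x^\mu)>0\qquad\text{for all }\mu.\tag{2}$$

Equivalently, the maximal margin is positive. The *capacity* $\alpha_c$ is the value of $\alpha=P/N$ at which the probability of this event falls from one to zero as $N\to\infty$.

For a standard Gaussian $\lambda$, put

$$p=\Pr[\phi(\lambda)=0],\qquad M=\min\{1+k,\;p^{-k}\},$$

with $M=1+k$ if $p=0$. We call $\phi$ *linear* if $\phi(\lambda)=c\lambda$ almost everywhere, and we define

$$D=\begin{cases}(1+k)N-k(k-1)/2&\text{if }\phi\text{ is linear},\\ MN&\text{otherwise.}\end{cases}\tag{3}$$

In the linear case $D$ is the number of distinct monomials in (1), because $x_ix_j$ occurs twice for $i<j\le k$. In both cases $N\le D\le MN\le N(N+1)$.

Cover's theorem [3] gives a capacity of two patterns per dimension for points in general position. For analytic $\phi$ it applies within the span of the images. It does not cover the class (1), however. For $\phi=\mathrm{sign}$ and $k=1$, for instance, all the images lie in two $N$-dimensional subspaces of $\mathbb R^{2N}$.

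Tikhomirov [4] removed the general position assumption for vectors with independent, identically distributed, symmetric subgaussian coordinates, using random matrix theory. The coordinates of (1) are not independent. Related work includes function counting for low-dimensional data [5] and the capacity of classifiers whose weights are selected by half-space gates [6].

## 3. Rank calculation

We first reduce learnability to linear independence, and then determine how many images are independent. The references in this section give credit for ideas; none is needed for the proofs.

For vectors $\mathbf v^1,\dots,\mathbf v^P$ in a Euclidean space, call $y\in\{\pm1\}^P$ *separable* if some $\mathbf w$ satisfies $y^\mu\mathbf w\cdot\mathbf v^\mu>0$ for all $\mu$. Let $C$ be the number of separable $y$. Let $I$ be the number of subsets of $\{1,\dots,P\}$ that index linearly independent vectors, the empty set included.

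**Lemma 1.** *For arbitrary vectors, $\;2I-2^P\le C\le I$.*

*Proof.* We use induction on $P$. For $P=0$ we have $C=I=1$. If $\mathbf v^P=0$, then $C=0$ and $I\le2^{P-1}$, so the claim holds.

Otherwise let $H$ be the hyperplane orthogonal to $\mathbf v^P$. Let $C',I'$ be the counts for the first $P-1$ vectors, and $C'',I''$ the counts for their projections on $H$. A set containing $\mathbf v^P$ is independent exactly when the projections of its other members are, so $I=I'+I''$.

The weights that realize a separable labelling of the first $P-1$ vectors form an open convex set. If this set meets $H$, both values of $y^P$ can be realized, and otherwise exactly one can. It meets $H$ exactly when the labelling is separable for the projections. Hence $C=C'+C''$. Adding the inequalities for $(C',I')$ and $(C'',I'')$ completes the induction. ∎

This recursion is the classical one used by Cover [3]. The lower bound also follows from Winder's formula for the number of regions cut out by hyperplanes [7], and the upper bound from Pajor's form of the Sauer–Shelah lemma [8].

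Now form a *random half* $S$ of the training set by keeping each pattern independently with probability $1/2$. Let $Q$ be the probability that the images of the patterns in $S$ are linearly independent. Dividing Lemma 1 by $2^P$ and averaging over the inputs gives

$$2Q-1\;\le\;\Pr[\text{learnable}]\;\le\;Q.\tag{4}$$

To estimate $Q$, we show that products of the form (1) with independent Gaussian factors can be dependent only if too many of the vectors $\mathbf u$ lie in one subspace.

**Lemma 2.** *Let $\mathbf u^1,\dots,\mathbf u^m$ be fixed non-zero vectors, and let $\mathbf z^1,\dots,\mathbf z^m$ be independent standard Gaussian vectors in $\mathbb R^n$. Almost surely, if the products $\mathbf u^\mu\otimes\mathbf z^\mu$ are linearly dependent, then some non-empty set $T$ of indices satisfies*

$$|T|>n\dim V,\qquad V=\mathrm{span}\{\mathbf u^\mu:\mu\in T\}.\tag{5}$$

*Proof.* Write $W_J$ for the span of the products indexed by $J$. For $\mu\notin J$, the set $\{\mathbf z:\mathbf u^\mu\otimes\mathbf z\in W_J\}$ is a subspace of $\mathbb R^n$ that does not depend on $\mathbf z^\mu$. Proper subspaces have Gaussian measure zero. So almost surely, for all such $\mu$ and $J$,

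$$\mathbf u^\mu\otimes\mathbf z^\mu\in W_J\quad\Longrightarrow\quad\mathbf u^\mu\otimes\mathbb R^n\subseteq W_J .$$

Let $T$ be a minimal dependent set. Each of its products lies in the span of the others, so $\mathbf u^\mu\otimes\mathbb R^n\subseteq W_T$ for every $\mu\in T$. Thus $V\otimes\mathbb R^n\subseteq W_T$, and $n\dim V\le\dim W_T<|T|$. ∎

Lemma 2 is a form of Edmonds' matroid partition theorem [9], proved with generic vectors in the manner of Lovász [10]. Matroid union has been used for ranks of this kind in [11].

**Lemma 3.** *Fix $0<\varepsilon<1$ and let $m=\lfloor(1-\varepsilon)D\rfloor$. The images of $m$ independent Gaussian inputs are linearly independent with probability tending to one as $N\to\infty$, uniformly in $k\le N$.*

Only case (a) below is needed for fixed $k$, which is the regime of finite $\alpha_c$ in [1].

*Proof.* It suffices to prove independence after deleting some coordinates of $\Phi$.

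*(a) The case $k\le\sqrt N$.* Keep the coordinates $\mathbf u\otimes\mathbf z$, where $\mathbf z=(x_{k+1},\dots,x_N)$ has dimension $n=N-k$ and is independent of $\mathbf u$.

Let $q=\max\{p,1/2\}$. Since $\phi$ is odd, $\phi(\lambda)$ takes no single value with probability greater than $q$. We claim that every subspace $V\subseteq\mathbb R^{1+k}$ of dimension $r\ge1$ satisfies

$$\Pr[\mathbf u\in V]\le q^{\,1+k-r}\le r/M.\tag{6}$$

The set $\{\boldsymbol\xi\in\mathbb R^k:(1,\boldsymbol\xi)\in V\}$ is empty or is an affine space of dimension $r-1$. On it, some $r-1$ coordinates determine the other $1+k-r$. As the $\phi(x_i)$ are independent, the first inequality follows (this is Odlyzko's argument [12]). The second holds at $r=1$, because $p^k\le1/M$ and $2^{-k}\le1/(1+k)\le1/M$. It holds at $r=1+k$ because $M\le1+k$. By convexity of $r\mapsto q^{1+k-r}$, it holds in between.

Apply Lemma 2 conditionally on the $\mathbf u^\mu$. If the images are dependent, then almost surely there are $r\ge1$ linearly independent vectors $\mathbf u^\mu$ whose span contains more than $(n-1)r$ of the remaining ones.

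There are at most $m^r$ choices for the $r$ indices. Given these $r$ vectors, the number $X$ of remaining ones in their span is binomial. By (6), its mean satisfies $\langle X\rangle\le mr/M\le(1-\varepsilon)Nr$. Since $\langle(1+\varepsilon)^X\rangle\le e^{\varepsilon\langle X\rangle}$, Markov's inequality gives

$$\Pr[\text{dependent}]\le\sum_{r\ge1}\Big[m\,e^{\varepsilon(1-\varepsilon)N}(1+\varepsilon)^{-(n-1)}\Big]^r.\tag{7}$$

We have $\ln(1+\varepsilon)\ge\varepsilon-\varepsilon^2/2$, $n\ge N-\sqrt N$ and $m\le N(N+1)$. So the bracket is at most $\exp[-\varepsilon^2N/2+O(\sqrt N)]$, and the sum tends to zero.

*(b) The case $k>\sqrt N$, with $\phi$ linear.* Keep the $D$ distinct monomials. For $\mu\le m$, the first $\mu-1$ images are orthogonal to some non-zero coefficient vector. The corresponding polynomial almost surely does not vanish at $\mathbf x^\mu$. So each image lies outside the span of the preceding ones.

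*(c) The case $k>\sqrt N$, with $\phi$ not linear.* Consider the random point $(\lambda,\phi(\lambda))$ of the plane. No line carries it with probability one, since an odd affine function is linear. Single points have probability zero, so at most one line has probability above $1/2$. Hence there is $\delta>0$ such that every line has probability at most $1-\delta$.

Keep the $k(N-1)$ coordinates $\phi(x_i)x_j$ with $i\le k$ and $j\ne i$. Fix $\mu\le m$ and condition on the first $\mu-1$ inputs. Consider the arrays $(w_{ij})_{i\ne j}$, with $w_{ij}=0$ for $i>k$, for which

$$f(\mathbf x)=\sum_{i\ne j}w_{ij}\,\phi(x_i)x_j$$

vanishes at all these inputs. They form a space of dimension $d\ge k(N-1)-m$, which is at least $\varepsilon kN/2$ for large $N$. If the image of $\mathbf x=\mathbf x^\mu$ lies in the span of the preceding images, then all these $f$ vanish at $\mathbf x$. We show that this is unlikely.

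Order the terms by their larger index, then by their smaller index, breaking ties in a fixed way. Gaussian elimination gives $d$ arrays with distinct highest terms. These terms involve at least $d/2$ unordered pairs of indices. Each pair meets fewer than $2N$ pairs, so we can select greedily $t\ge d/(4N)\ge\varepsilon k/8$ arrays whose highest terms have disjoint pairs.

For a selected array with pair $a<b$, we can write

$$f=g\,x_b+h\,\phi(x_b)+f_0,\qquad g=\sum_{i\le a}w_{ib}\,\phi(x_i),\qquad h=\sum_{j\le a}w_{bj}\,x_j,$$

where $f_0$ depends only on $x_1,\dots,x_{b-1}$ and $(w_{ab},w_{ba})\ne(0,0)$. Define the events

$$E_a=\{(g,h)\ne(0,0)\},\qquad E_b=\{(g,h)=(0,0)\ \text{ or }\ f\ne0\}.$$

Together they imply $f\ne0$. For $j=a,b$, the event $E_j$ depends only on $x_1,\dots,x_j$. Given $x_1,\dots,x_{j-1}$, it can fail only if $(x_j,\phi(x_j))$ lies on a prescribed line. Its conditional probability $\pi_j$ is therefore at least $\delta$.

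Intersect each $E_j$ with $\{U_j\le\delta/\pi_j\}$, where the $U_j$ are new independent uniform variables on $[0,1]$. The resulting $2t$ events have distinct indices, and each has probability exactly $\delta$ given all variables of smaller index. They are thus independent. So all the selected $f$ vanish with probability at most $(1-\delta^2)^t$. Summing over $\mu$,

$$\Pr[\text{dependent}]\le N(N+1)\,(1-\delta^2)^{\varepsilon\sqrt N/8}\longrightarrow0.\qquad∎$$

The union bound over spanning sets in (a) is familiar from the theory of random sign matrices [13]. Case (c) adapts two ideas from coding theory: proving independence by bounding the common zeros of a space of polynomials [14], and bounding those zeros through highest terms [15].

We can now read off the capacity.

**Theorem.** *Let $\phi$ be a fixed odd measurable function, not zero almost everywhere, let $0\le k=k(N)\le N$, and let $D$ be given by (3). For Gaussian inputs with random classes and any fixed $0<\varepsilon<1$, as $N\to\infty$,*

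$$\Pr[\text{learnable}]\longrightarrow\begin{cases}1&\text{if }P\le2(1-\varepsilon)D,\\0&\text{if }P\ge2(1+\varepsilon)D.\end{cases}\tag{8}$$

*In particular, for fixed $k$,*

$$\alpha_c=2\min\{1+k,\;p^{-k}\},\tag{9}$$

*and this equals $2(1+k)$ whenever $p\le1/2$.*

*Proof.* By (4), it suffices to prove the same limits for $Q$. The binomial estimates below follow from Chebyshev's inequality.

If $P\le2(1-\varepsilon)D$, then $|S|\le(1-\varepsilon/2)D$ with probability tending to one. Since $S$ is independent of the inputs, Lemma 3 gives $Q\to1$.

Let $P\ge2(1+\varepsilon)D$. If $\phi$ is linear or $M=1+k$, all the images lie in a space of dimension $D$, while $|S|>D$ with probability tending to one. So $Q\to0$.

Otherwise $D=p^{-k}N$. The number of patterns in $S$ with $\mathbf u=(1,0,\dots,0)$ is binomial with mean $Pp^k/2\ge(1+\varepsilon)N$, so it exceeds $N$ with probability tending to one. Their images lie in a space of dimension $N$, and again $Q\to0$.

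Finally, $D/N\to M$ for fixed $k$, and $p\le1/2$ gives $M=1+k$ because $2^k\ge1+k$. ∎

For $\phi=\mathrm{sign}$ we have $p=0$, so the threshold is $2(1+k)N$ patterns over the whole range $k\le N$. For $\phi(\lambda)=\lambda$ the same holds to leading order when $k=o(N)$. For the full quadratic machine, $k=N$, we get $D=N(N+3)/2$ and $\alpha_c\sim N$. The value $2N$ quoted in [1] corresponds to counting $x_ix_j$ and $x_jx_i$ as different features.

Equation (9) also shows that oddness alone is not sufficient. Take $k=1$, with $\phi(\lambda)=\mathrm{sign}(\lambda)$ for $|\lambda|>1$ and $\phi(\lambda)=0$ otherwise. Then $p\approx0.683$ and $\alpha_c=2/p\approx2.93$, rather than $4$. The patterns on which $\phi$ vanishes must be learned by the linear part of the machine alone, and that part saturates first.

## 4. Conclusions

For Gaussian inputs, random classes and fixed $k$, we have proved that the capacity $2(1+k)$ predicted by Buhot and Gordon is correct exactly when $(1+k)p^k\le1$, and that the capacity is $2p^{-k}$ otherwise. The proof for fixed $k$ consists of one induction, one minimal dependent set and one union bound. It needs no order parameters or saddle point, and no moment or continuity assumption on $\phi$. A further argument with highest terms gives the threshold for all $k\le N$.

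The proof also explains the form of the result. The factor two comes from the random half in (4), which is valid for any feature map. For fixed $k$, the function $\phi$ enters only through the probability that $\mathbf u$ lies in a subspace, which is why the size of its values has no effect on the capacity. The margin does depend on these values, and linear independence alone cannot determine it.
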